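\documentclass[aps,pre,reprint,amsmath,amssymb]{revtex4-2}
\usepackage{bm}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\spn}{span}

\begin{document}

\title{Disentangling interactions from environments of unknown dynamics\\
in stationary snapshots of linear stochastic systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
\noindent Correlations in a stochastic system can come from its interactions, from the anisotropy of its noise, or from an unobserved environment. We ask whether equal-time data can separate these sources when the dynamics of the environment is unknown. We consider $N$ degrees of freedom with constant linear interactions, whose noise matrix is modulated by $m$ external stationary signals of finite variance that are not all finite sums of sinusoids. We fix any such environment and take $N\ge 40(m+m'+2)$. For almost every choice of the interactions and of the couplings to the environment, we prove that the stationary fourth cumulant determines the interaction matrix, up to the unit of time, among all models with at most $m'$ signals. The competing signals need only be stationary with finite variance, and may receive feedback from the system. The linear scaling with $N$ is optimal: if the noise matrix is bounded and uniformly positive, $m+N$ signals reproduce the whole stationary distribution with different interactions. Among models in which only the temperature fluctuates, three degrees of freedom suffice. For any external temperature that changes in time, second and fourth moments then determine every conservative system with distinct relaxation rates. They also determine almost every non-conservative system locally, and globally if its noise matrix is known up to a factor. The latter result fails for two degrees of freedom.
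\end{abstract}

\maketitle

\section{Introduction}
\noindent Colloids, biochemical networks and neural populations experience noise whose strength and correlations change in time. The variables responsible for these changes are rarely measured, and their dynamics is usually less well known than that of the system itself. In many experiments the system cannot be followed in time either, and the data are independent snapshots of a steady state. One would like to know which of the dependencies in these snapshots are due to interactions.

Nicoletti and Busiello addressed this question through the mutual information (MI), which splits into an internal and an environmental term for linear systems with a slowly switching temperature \cite{NB21}. Marchetti, Busiello and Nicoletti extended the analysis to non-diagonal noise \cite{MBN}. They showed that couplings, noise anisotropy and environmental switching in general interfere, so that their contributions to the MI do not add up. These contributions are computed from the drift and noise matrices, which raises the inverse problem of recovering the matrices from the steady state.

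The covariance alone cannot solve this problem. It identifies the drift under further assumptions, such as a known noise matrix and an interaction graph without two-cycles \cite{Dettling}. Other results use transient distributions \cite{Guan,YuLi} or interventions \cite{Saleh}. Closest to our setting, Recke and Hansen proved that higher cumulants of the steady state generically identify the drift of a connected system driven by L\'evy noise \cite{RH}. Their noise has independent increments and diagonal cumulants, whereas a shared environment generally destroys both properties. In econometrics, a changing noise level is a known source of identification, through observed regimes or time series \cite{Rigobon,Lewis}.

Here, we show that no model of the environmental dynamics is needed. What matters is the number of directions in which the environment moves the noise matrix. For a linear system with constant drift, in an external environment that is not a finite sum of sinusoids, the fourth cumulant generically determines the drift up to scale as long as this number is known to be below a fixed fraction of the system size $N$ (Theorem~\ref{thm:main}). With $N$ additional directions, even the full distribution is insufficient (Proposition~\ref{prop:nogo}). We then turn to small systems in which only the temperature fluctuates, and find a qualitative difference between two and three degrees of freedom (Theorem~\ref{thm:temp}).

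\section{Linear systems in an environment of unknown dynamics}
\noindent We consider $N$ degrees of freedom (DOFs) obeying the It\^o equation
\begin{equation}
\label{eq:langevin}
 d\bm x=-A\bm x\,dt+\sqrt{2}\,B(t)^{1/2}d\bm w ,
\end{equation}
where $\bm w$ is a standard Wiener process. The interaction matrix $A$ is constant and stable, meaning that its eigenvalues have positive real parts. The noise matrix is positive semidefinite and has the form
\begin{equation}
\label{eq:modes}
 B(t)=\bar B+\sum_{j=1}^m\eta_j(t)\,G_j ,
\end{equation}
with constant symmetric matrices $\bar B$ and $G_j$. The signals $\eta_j$ are non-anticipating, with zero mean and finite variance, and the pair $(\bm x,\bm\eta)$ is stationary. We call this a \emph{model with $m$ modes}. A fluctuating temperature or a scalar diffusing diffusivity \cite{Chechkin} has one mode. Switching among $S$ noise matrices requires at most $S-1$ modes, whatever the statistics of the switches.

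The environment is \emph{external} if $\bm\eta$ is independent of $\bm w$. Otherwise it may receive feedback from the system, as it does when the temperature depends on $\bm x$. We call it \emph{broadband} if the power spectrum of at least one $\eta_j$ has infinite support, that is, if this signal is not a finite sum of sinusoids. Any nonzero signal with decaying correlations is broadband. So is any signal that switches among finitely many values, since a finite sum of sinusoids is continuous.

Changing the unit of time multiplies $A$ and $B(t)$ by a common factor and leaves the stationary distribution unchanged. We can therefore recover $A$ at best up to a positive factor.

\subsection{A constraint valid in every environment}
\noindent We encode the covariance $\Sigma$ and the fourth cumulant of $\bm x$ in the polynomials
\begin{equation}
 \sigma(\bm k)=\langle(\bm k\cdot\bm x)^2\rangle,\quad
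 \kappa(\bm k)=\langle(\bm k\cdot\bm x)^4\rangle-3\sigma(\bm k)^2 ,
\end{equation}
and write $q=\bm k^T\bar B\bm k$ and $g_j=\bm k^TG_j\bm k$. To a matrix $X$ we associate the vector field $D_X=\sum_{a,b}k_aX_{ab}\,\partial/\partial k_b$. It acts on quadratic forms as
\begin{equation}
 D_X(\bm k^TG\bm k)=\bm k^T(XG+GX^T)\bm k .
\end{equation}
Stationarity gives (Appendix~\ref{app:moments})
\begin{equation}
\label{eq:constraint}
 D_A\sigma=2q,\quad
 D_A\kappa=12\sum_{j=1}^m g_j\,\langle\eta_j\,(\bm k\cdot\bm x)^2\rangle .
\end{equation}
The first relation is the Lyapunov equation $A\Sigma+\Sigma A^T=2\bar B$. The second is an analogue of the cumulant equations of Ref.~\cite{RH}, and its right-hand side is unknown. Following the idea of using only relations that hold regardless of the unspecified parts of a system \cite{Hilfinger}, we retain a single fact: \emph{$D_A\kappa$ is a sum of $m$ products of two quadratic forms}.

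In an external environment, $\bm x(t)$ is Gaussian given $\bm\eta$. Its conditional covariance $\Sigma_\eta(t)$ is the stationary solution of
\begin{equation}
\label{eq:cond}
 \dot\Sigma_\eta=-A\Sigma_\eta-\Sigma_\eta A^T+2B(t).
\end{equation}
Hence $\kappa=3\Var(\bm k^T\Sigma_\eta\bm k)$, or
\begin{equation}
\label{eq:kappa}
 \kappa(\bm k)=12\Var\int_0^\infty\!\sum_j\eta_j(-t)\,g_j(e^{-A^Tt}\bm k)\,dt .
\end{equation}
Odd moments vanish in this case, so $\kappa$ is the first statistic that goes beyond the covariance.

\subsection{Too many modes hide the interactions}
\noindent Some bound on the number of modes is unavoidable.

\begin{proposition}
\label{prop:nogo}
Consider an external model with $m$ modes and $\epsilon I\preceq B(t)\preceq\epsilon^{-1}I$ for some $\epsilon>0$. For every sufficiently small matrix $X$ of rank one, there is an external model with at most $m+N$ modes and interaction matrix $A+X$ that has the same stationary distribution of $\bm x$.
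\end{proposition}

\begin{proof}
Set $A'=A+X$ and
\begin{equation}
\label{eq:gauge}
 B'(t)=B(t)+\tfrac12\left[X\Sigma_\eta(t)+\Sigma_\eta(t)X^T\right].
\end{equation}
Since $\Sigma_\eta$ is bounded, $A'$ is stable and $B'(t)$ is positive for small $X$. The process $B'$ is stationary and independent of $\bm w$. The same $\Sigma_\eta(t)$ solves Eq.~\eqref{eq:cond} for $(A',B')$, so the two stationary distributions are the same mixture of Gaussians. If $X=\bm u\bm v^T$, the added term lies in the $N$-dimensional space of matrices $\bm u\bm y^T+\bm y\bm u^T$.
\end{proof}

Eq.~\eqref{eq:gauge} also explains the role of the broadband condition. If a single signal has a spectrum supported on $J$ points, then $B(t)$ and $\Sigma_\eta(t)$ are affine functions of the same $J$ random variables. In that case $B'(t)$ has at most $J$ modes for every small $X$, however large $N$ is.

\section{Disentangling interactions from a low-dimensional environment}
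\noindent Our main result is that, up to a constant factor in the number of modes, these are the only obstructions for a generic system in an external environment. Primes denote the quantities of a competing model, and all norms are fixed.

\begin{theorem}
\label{thm:main}
Let $m,m'\ge1$ and
\begin{equation}
\label{eq:threshold}
 N\ge40\,(m+m'+2).
\end{equation}
Fix the law of an external broadband environment with $m$ modes. There is a closed set of parameters $(A,G_1,\dots,G_m)$, of Lebesgue measure zero, with the following property. For each model whose parameters lie outside this set, there is a constant $K$ such that every model with at most $m'$ modes, external or not, satisfies
\begin{equation}
\label{eq:stability}
 \|A'-cA\|\le K\,\|A'\|\,\|\kappa'-\kappa\|,\quad c=\frac{\tr A'}{\tr A}.
\end{equation}
In particular, $\kappa'=\kappa$ implies $A'=cA$. If also $\Sigma'=\Sigma$, then $\bar B'=c\bar B$.
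\end{theorem}

Neither the matrices $G_j$ nor the law of $\bm\eta$ need to be known, and no sparsity or timescale separation is assumed. For a true environment with one mode, identification thus holds against competitors with up to $N/40-3$ modes. Under the conditions of Proposition~\ref{prop:nogo}, it fails against $N+1$ modes.

\subsection{Rigidity of the fourth cumulant}
\noindent Let $s=m+m'$. If two models share $\kappa$, then $X=A'-cA$ is traceless and, by Eq.~\eqref{eq:constraint}, $D_X\kappa$ is a sum of $s$ products of quadratic forms. We want to exclude this at one parameter value and deduce that it is excluded almost everywhere. Sets of polynomials defined by short sums of products need not be closed \cite{BBOV}, so we pass to a weaker condition that is closed.

Let $\mathcal C_s$ be the cone of complex quartic forms $F$ such that, for every $\bm u\in\mathbb C^N$, the directional derivative $\partial_{\bm u}F$ vanishes on some linear subspace of codimension $2s$. This cone contains every sum $\sum_{j\le s}p_jr_j$ of products of quadratic forms. Indeed, the derivative of such a sum vanishes wherever the $2s$ linear forms $\partial_{\bm u}p_j$ and $\partial_{\bm u}r_j$ do. We call $\kappa$ \emph{$s$-rigid} if $D_X\kappa\notin\mathcal C_s$ for every complex traceless $X\neq0$.

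\begin{lemma}
\label{lem:rigid}
Let $s\ge2$ and $N\ge40(s+2)$. For every broadband signal $\eta$, there are a real stable $A$ and a real symmetric $G$ for which the quartic in Eq.~\eqref{eq:kappa}, with $m=1$, is $s$-rigid.
\end{lemma}

This lemma is the main technical step, and we prove it in Appendix~\ref{app:rigid}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The projection of an algebraic set along a complex projective variety is algebraic. Projecting along the Grassmannian of subspaces of codimension $2s$, and intersecting over $\bm u$, shows that $\mathcal C_s$ is algebraic. Projecting along the projective space of traceless matrices then shows that the quartics that are not $s$-rigid form an algebraic set.

For a fixed law of $\bm\eta$, Eq.~\eqref{eq:kappa} defines a real-analytic function on the set of all stable $A$ and all symmetric $G_1,\dots,G_m$. This set is connected, because the segment from a stable matrix to $I$ consists of stable matrices. The parameters giving a non-rigid $\kappa$ are therefore the common zeros of finitely many analytic functions on a connected domain. These functions do not all vanish identically: apply Lemma~\ref{lem:rigid} to a broadband component of $\bm\eta$ and set the other $G_j$ to zero. Their common zeros thus form a closed null set.

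Outside this set, compactness gives $\delta>0$ such that $\mathrm{dist}(D_X\kappa,\mathcal C_s)\ge\delta\|X\|$ for all traceless $X$. For $X=A'-cA$ we have
\begin{equation}
 D_X\kappa=\left(D_{A'}\kappa'-cD_A\kappa\right)+D_{A'}(\kappa-\kappa').
\end{equation}
The first term belongs to $\mathcal C_s$ by Eq.~\eqref{eq:constraint}. Hence $\delta\|X\|\le\|D_{A'}(\kappa-\kappa')\|$, which gives Eq.~\eqref{eq:stability}. The statement on $\bar B$ follows from the Lyapunov equation.
\end{proof}

\subsection{Static information interference from snapshots}
\noindent Ref.~\cite{MBN} compares the internal MI of a system with the value $I_\mathrm{coup}$ obtained by removing the off-diagonal noise, and with the value $I_\mathrm{an}$ obtained by removing the off-diagonal drift. The covariance does not determine these terms. The pairs $(A,\bar B)=(I,\Sigma)$ and $(\Sigma^{-1},I)$ produce the same $\Sigma$, yet the first has $I_\mathrm{coup}=0$ and the second has $I_\mathrm{an}=0$.

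Both terms are invariant under a common rescaling of $A$ and $\bar B$. Under the conditions of Theorem~\ref{thm:main}, $\Sigma$ and $\kappa$ therefore determine $I_\mathrm{coup}$, $I_\mathrm{an}$ and their static interference, evaluated at the mean noise matrix, whenever these are defined. They also determine whether $A\bar B$ is symmetric, which is the condition of detailed balance for the averaged dynamics.

The constant $K$ does not depend on the competing environment. If $\bm x$ has finite eighth moments, $M$ independent snapshots give $\kappa$ with an error of order $M^{-1/2}$ in probability. Any model with at most $m'$ modes that fits the empirical cumulant to this accuracy then gives $A/\|A\|$ to the same order. Independent Gaussian measurement errors leave $\kappa$ unchanged, and so do not affect the identification of $A$.

\section{Small systems with a fluctuating temperature}
\noindent Much smaller systems can be treated when the environment is known to act only through the temperature. In this section all models have $B(t)=T(t)\bar B$, with $\bar B$ positive definite and $T=1+\eta\ge0$. Eq.~\eqref{eq:constraint} becomes
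\begin{equation}
\label{eq:div}
 D_A\kappa=r\,D_A\sigma,\quad r=6\langle\eta\,(\bm k\cdot\bm x)^2\rangle ,
\end{equation}
so that $D_A\sigma$ divides $D_A\kappa$. We call a second model of this form \emph{equivalent} if it has the same $\Sigma$ and $\kappa$. Its temperature may have a different law and need not be external.

\begin{theorem}
\label{thm:temp}
Let the temperature be external and not constant in time.
\begin{enumerate}
\item[(a)] Suppose that $A\bar B$ is symmetric and that $A$ has distinct eigenvalues. For $N\ge2$, every equivalent model has $\bar B'=c\bar B$ with $c>0$. For $N\ge3$, it also has $A'=cA$.
\item[(b)] Let $N\ge3$, and fix $\bar B$ and the law of $T$. For all stable $A$ outside a closed null set, an equivalent model has $A'\propto A$ provided that either $\bar B'\propto\bar B$, or $A'/\tr A'$ is close enough to $A/\tr A$.
\item[(c)] For $N=2$, statement (b) fails. There is a law of $T$ such that, for every $\bar B$ and almost every $A$, the model belongs to a one-parameter family of equivalent external models with the same $\bar B$ and pairwise non-proportional interaction matrices.
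\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:temp}. The temperature need not be broadband here, so a sinusoidal modulation sampled at a random phase is enough.

\subsection{Conservative forces reveal the mobility}
\noindent Consider harmonically trapped particles with mobility matrix $\mu$ and symmetric stiffness matrix $\Phi$. Then $A=\mu\Phi$ and $\bar B\propto\mu$, so that $A\bar B$ is symmetric. At constant temperature the mobility drops out of the stationary distribution \cite{MBN}. Part (a) shows that any external modulation of the temperature restores it, up to a factor, if the relaxation rates are distinct.

The rates can be read off explicitly. Let $x_a$ be the normal modes, scaled to unit variance, and let $\lambda_a$ be their relaxation rates. Eq.~\eqref{eq:Omega} below gives
\begin{equation}
 \frac{\lambda_a}{\lambda_b}
 =\frac{\langle x_a^4\rangle-3\langle x_a^2x_b^2\rangle}
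       {3\langle x_a^2x_b^2\rangle-\langle x_b^4\rangle},
\end{equation}
where the environment has cancelled completely.

\subsection{Non-reciprocity and the third degree of freedom}
\noindent Once $\Sigma$ and $\bar B$ are fixed, the remaining freedom in $A$ is the antisymmetric part of $A\Sigma$, which measures the circulation of probability. For a pair of DOFs, part (c) shows that a change of circulation can be compensated, up to fourth order, by a change in the spectrum of the temperature. A third DOF generically removes this possibility. If $\bar B$ is known, $A$ is then the unique solution of a linear problem: $D_A\sigma=2q$, with $D_A\kappa$ divisible by $q$.

\section{Discussion}
\noindent We have shown that the interactions of a generic linear system can be separated from an external broadband environment, acting on the noise, without modeling the dynamics of that environment. The reason is that the true drift maps the fourth cumulant to a short sum of products, while every drift not proportional to it produces a long one. The number of modes that can be tolerated grows linearly with the number of DOFs, and Proposition~\ref{prop:nogo} shows that this order cannot be improved.

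Several limitations remain. The constant in Eq.~\eqref{eq:threshold} has not been optimized, and it requires $N\ge160$ for $m=m'=1$. For smaller non-conservative systems with a fluctuating temperature and an unknown noise matrix, we have proved only local uniqueness. The exceptional sets in Theorems~\ref{thm:main} and \ref{thm:temp}(b) may depend on the spectrum of the environment, and we give no estimate of $K$. Finally, we have kept the drift constant. Environments that also change the drift, as in the switching-distance and chemical examples of Ref.~\cite{MBN}, are not covered.

It would be interesting to find the sharp ratio between the number of modes and $N$, and an efficient algorithm that recovers $A$ when the matrices $G_j$ are unknown.

\appendix

\section{Stationary moment identities}
\label{app:moments}
\noindent The stationary solution of Eq.~\eqref{eq:langevin} is
\begin{equation}
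 \bm x(t)=\sqrt2\int_{-\infty}^te^{-A(t-t')}B(t')^{1/2}d\bm w(t').
\end{equation}
Since $\bm\eta$ has finite variance, the Burkholder--Davis--Gundy inequality gives $\langle\sup_{0\le t\le1}|\bm x(t)|^4\rangle<\infty$. The local martingale terms in It\^o's formula for $y^2$ and $y^4$, with $y=\bm k\cdot\bm x$, therefore have zero mean. Using $D_A\langle y^n\rangle=n\langle y^{n-1}\bm k^TA\bm x\rangle$ and stationarity, we obtain
\begin{equation}
 D_A\langle y^n\rangle=n(n-1)\langle y^{n-2}\,\bm k^TB(t)\bm k\rangle
\end{equation}
for $n=2,4$. The case $n=2$ reads $D_A\sigma=2q$. Subtracting $D_A(3\sigma^2)=12q\sigma$ from the case $n=4$ gives the second part of Eq.~\eqref{eq:constraint}.

\section{Construction of a rigid cumulant}
\label{app:rigid}
\noindent Here we prove Lemma~\ref{lem:rigid}. We choose equally spaced relaxation rates, so that $\kappa$ is a nondegenerate quadratic function of a few quadratic forms of high rank. We then use an elementary case of the principle that such forms behave like independent variables \cite{AH}. This removes the environment from the problem.

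\subsection{The example}
\noindent Set $L=4s+8$, so that $N\ge10L$. Let $\mathcal J$ be the set of the $d=2L+1$ integers in $[N+1-L,N+1+L]$. We take $A=\mathrm{diag}(1,\dots,N)$, and $G_{ab}=0$ unless $a+b\in\mathcal J$. The remaining entries $G_{ab}=G_{ba}$, $a\le b$, are chosen real and algebraically independent over $\mathbb Q$. For $n\in\mathcal J$, define
\begin{equation}
 f_n=\sum_{a+b=n}G_{ab}k_ak_b,\quad V=\spn_{\mathbb C}\{f_n\}.
\end{equation}
If $P(d\omega)$ is the spectral measure of $\eta$, Eq.~\eqref{eq:kappa} gives
\begin{equation}
\label{eq:Gamma}
\begin{split}
 \kappa&=\sum_{n,n'\in\mathcal J}\Gamma_{nn'}f_nf_{n'},\\
 \Gamma_{nn'}&=12\int\frac{P(d\omega)}{(n+i\omega)(n'-i\omega)} .
\end{split}
\end{equation}
The real symmetric matrix $\Gamma$ is positive definite, because a nonzero rational function cannot vanish on the infinite support of $P$.

We say that an index $a$ \emph{meets} $n$ if $1\le n-a\le N$. Every $a\le N-L$ meets all the $L+1$ elements of $\mathcal J_-=\{n\in\mathcal J:n\le N+1\}$. Every $a\ge L+1$ meets all the $L+1$ elements of $\mathcal J_+=\{n\in\mathcal J:n\ge N+1\}$. Indices satisfying both inequalities are called \emph{central}.

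Every nonzero form in $V$ has rank at least $N-L$. To see this, take the largest $n$ that occurs in it. The submatrix on the indices that meet $n$ has a nonzero antidiagonal and vanishes on one side of it. By our choice of constants,
\begin{equation}
\label{eq:rank}
 N-L\ge9L>4s+4d .
\end{equation}

\subsection{Removing the environment}
\noindent We first prove an independence property.

(I) \emph{Let $\hat f_i\in V$ be linearly independent, and let $\ell_i$ be linear forms. If $\sum_i\hat f_i\ell_i=0$ on a subspace $U$ of codimension at most $2s+d$, then every $\ell_i$ vanishes on $U$.}

Differentiate the relation along $\bm v\in U$. This shows that the form $\sum_i\ell_i(\bm v)\hat f_i$ vanishes at all points of $U$ where the $\ell_i$ vanish. These points form a subspace of codimension at most $2s+2d$, so the form has rank at most $4s+4d$. By Eq.~\eqref{eq:rank} it is zero. Hence $\ell_i(\bm v)=0$ for all $i$, which proves (I).

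Now suppose that $D_X\kappa\in\mathcal C_s$. We have $D_X\kappa=2\sum_n\hat f_nD_Xf_n$, where the forms $\hat f_n=\sum_{n'}\Gamma_{nn'}f_{n'}$ are a basis of $V$. Given $\bm u$, take a subspace of codimension $2s$ on which $\partial_{\bm u}D_X\kappa$ vanishes, and intersect it with the kernels of the $d$ linear forms $\partial_{\bm u}f_n$. On the intersection, $\sum_n\hat f_n\,\partial_{\bm u}D_Xf_n=0$. By (I), each linear form $\partial_{\bm u}D_Xf_n$ vanishes there. Therefore, for every $\bm u$,
\begin{multline}
\label{eq:excess}
 \dim\spn\{\partial_{\bm u}f_n,\ \partial_{\bm u}D_Xf_n\}_{n\in\mathcal J}\\
 \le\dim\spn\{\partial_{\bm u}f_n\}_{n\in\mathcal J}+2s .
\end{multline}

Let $\mathcal Y$ be the set of complex matrices $X$ satisfying Eq.~\eqref{eq:excess} for all $\bm u$. We will show that $\mathcal Y\subset\spn\{I,A\}$. The set $\mathcal Y$ is a closed cone. It is invariant under $X_{ab}\mapsto z^{a-b}X_{ab}$ for $z\neq0$, because the substitution $k_a\mapsto z^ak_a$ only rescales each $f_n$. If $X\in\mathcal Y$ is not diagonal, we can rescale and send $z$ to $0$ or $\infty$ to isolate an outermost nonzero diagonal. It is thus enough to study the matrices of $\mathcal Y$ supported on one diagonal, $X_{c+e,c}=\xi_c$, for a fixed integer $e$.

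For such a matrix, let $H=XG+GX^T$, so that
\begin{equation}
\label{eq:H}
 H_{ab}=\xi_{a-e}G_{a-e,b}+\xi_{b-e}G_{a,b-e}.
\end{equation}
Here $\xi_c=0$ unless both $c$ and $c+e$ lie in $[1,N]$. The form $D_Xf_n$ collects the entries of $H$ with $a+b=n+e$. Two choices of $\bm u$ in Eq.~\eqref{eq:excess} give the following facts.

(II) \emph{Each row $a$ of $H$ has at most $2s$ nonzero entries $H_{ab}$ with $a+b\notin\mathcal J$.}

(III) \emph{If $|a-b|>2L$, then
\begin{equation}
 \frac{H_{a,n-a}}{G_{a,n-a}}=\frac{H_{b,n-b}}{G_{b,n-b}}
\end{equation}
for all but at most $2s$ of the $n\in\mathcal J$ met by both $a$ and $b$.}

For (II), let $\bm u$ be the $a$-th basis vector. The forms $\partial_{\bm u}f_n$ span the variables $k_b$ with $a+b\in\mathcal J$, and each entry counted in (II) contributes a new variable. For (III), let $\bm u$ be the sum of the $a$-th and $b$-th basis vectors. The forms $\partial_{\bm u}f_n$ and $\partial_{\bm u}D_Xf_{n-e}$ involve only $k_{n-a}$ and $k_{n-b}$, and these pairs of variables are disjoint for different $n\in\mathcal J$. Each $n$ that violates the equality thus contributes one additional dimension.

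\subsection{Off-diagonal matrices}
\noindent Let $e\neq0$ and $\xi\neq0$. We show that all rows of $H$ are sparse, and then that one of them is not.

Fix a row $b$. For the $n\in\mathcal J$ met by $b$, put $\theta_n=H_{b,n-b}/G_{b,n-b}$, and let $\nu$ be the number of nonzero $\theta_n$. There are at least $N-6L-1\ge3N/8$ central indices $a$ with $|a-b|>2L$. By (III), each of them satisfies
\begin{equation}
\label{eq:solve}
 G_{a,n-a}=H_{a,n-a}/\theta_n
\end{equation}
for at least $\nu-2s$ values of $n$. An unordered pair of indices is counted at most twice, so Eq.~\eqref{eq:solve} holds for at least $3N(\nu-2s)/16$ of the independent entries of $G$.

By Eq.~\eqref{eq:H}, the right-hand side of Eq.~\eqref{eq:solve} involves only $\xi$, $\theta_n$, and entries of $G$ with index sum $n-e$. Use induction on $n$, upwards if $e>0$ and downwards if $e<0$. It follows that all entries of $G$ lie in the field generated by the $\xi_c$, the $\theta_n$, and the entries not expressed by Eq.~\eqref{eq:solve}. Comparing transcendence degrees over $\mathbb Q$ gives
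\begin{equation}
 \tfrac{3}{16}N(\nu-2s)\le N+d\le\tfrac54N ,
\end{equation}
so $\nu\le2s+6$. Together with (II), this shows that every row of $H$ has at most $4s+6$ nonzero entries.

Next, consider the graph whose vertices are the indices $c$ with $\xi_c\neq0$. Two distinct vertices $c,c'$ are joined if $c+c'+e\in\mathcal J$ and
\begin{equation}
\label{eq:edge}
 \xi_cG_{c,c'+e}+\xi_{c'}G_{c',c+e}=0 .
\end{equation}
This graph has no cycles. Indeed, multiplying Eq.~\eqref{eq:edge} along a cycle $c_1,\dots,c_l$, with $l\ge3$ and $c_{l+1}=c_1$, would give
\begin{equation}
 \prod_iG_{c_i,c_{i+1}+e}=\pm\prod_iG_{c_{i+1},c_i+e}.
\end{equation}
Let $c_1$ be the smallest vertex of the cycle if $e>0$, and the largest if $e<0$. The index $c_1$ then occurs only in $G_{c_1,c_2+e}$ on the left and only in $G_{c_1,c_l+e}$ on the right. Since $c_2\neq c_l$, this contradicts algebraic independence.

Hence some vertex $c$ has at most one neighbor. For each $n\in\mathcal J$ met by $c$, the entry $H_{c+e,n-c}$ equals the left-hand side of Eq.~\eqref{eq:edge} with $c'=n-c-e$. It is nonzero if $\xi_{c'}=0$ or $c'=c$, so it vanishes only if $c'$ is a neighbor of $c$. As $c$ meets at least $L+1$ elements of $\mathcal J$, row $c+e$ has at least $L=4s+8$ nonzero entries. This contradiction shows that every matrix in $\mathcal Y$ is diagonal.

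\subsection{Diagonal matrices}
\noindent For $e=0$ we use an argument of the kind familiar from linearity testing \cite{BLR}. Statement (III) now says that
\begin{equation}
\label{eq:lin}
 \xi_a+\xi_{n-a}=\xi_b+\xi_{n-b}
\end{equation}
with at most $2s$ exceptions. Let $a,b\in[1,N-L-1]$ with $|a-b|>2L$. The set $\mathcal J_-$ contains $L>4s$ pairs $n,n+1$. For one of them, Eq.~\eqref{eq:lin} holds both for $(a,b,n)$ and for $(a+1,b+1,n+1)$. Subtracting gives
\begin{equation}
 \xi_{a+1}-\xi_a=\xi_{b+1}-\xi_b .
\end{equation}
Every point of $[1,N-L-1]$ is farther than $2L$ from one of the endpoints, so the increment is constant on this interval. Using $\mathcal J_+$, it is also constant on the overlapping interval $[L+1,N-1]$. Thus $X=\alpha I+\beta A$ for some constants $\alpha$ and $\beta$.

Finally, suppose that such an $X$ is traceless and nonzero, so that $\alpha\neq0$. We have
\begin{equation}
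 D_X\kappa=\sum_{n,n'}\left[4\alpha+\beta(n+n')\right]\Gamma_{nn'}f_nf_{n'} .
\end{equation}
By Eq.~\eqref{eq:Gamma}, $(n+n')\Gamma_{nn'}$ is a function of $n$ plus a function of $n'$, and so has rank at most two. The coefficient matrix therefore has rank $\rho\ge d-2$, and $D_X\kappa=\sum_{i\le\rho}\hat f_i^2$ for linearly independent $\hat f_i\in V$.

Let $\bm u$ be the basis vector of a central index. Then $\partial_{\bm u}$ is injective on $V$, and the $\rho$ linear forms $\partial_{\bm u}\hat f_i$ are independent. If $D_X\kappa\in\mathcal C_s$, then $\sum_i\hat f_i\,\partial_{\bm u}\hat f_i$ vanishes on a subspace of codimension $2s$. By (I), all the forms $\partial_{\bm u}\hat f_i$ vanish there. This gives $d-2\le2s$, which is false. Hence $\kappa$ is $s$-rigid, and Lemma~\ref{lem:rigid} is proved.

\section{Derivations for a fluctuating temperature}
\label{app:temp}
\noindent Here we prove Theorem~\ref{thm:temp}.

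\subsection{Conservative systems}
\noindent Suppose that $A\bar B$ is symmetric. After a linear change of variables, $\Sigma=I$ and $A=\bar B=\mathrm{diag}(\lambda_a)$, where the $\lambda_a>0$ are distinct by assumption. Put $\gamma_a=2\lambda_a$ and $y_a=k_a^2$. Eq.~\eqref{eq:kappa} gives $\kappa=3\sum_{a,b}C_{ab}y_ay_b$, with
\begin{equation}
 C_{ab}=\int\frac{\gamma_a\gamma_b(\gamma_a\gamma_b+\omega^2)\,P(d\omega)}
 {(\gamma_a^2+\omega^2)(\gamma_b^2+\omega^2)} .
\end{equation}
Subtracting $C_{bb}$, we find
\begin{equation}
\label{eq:Omega}
\begin{split}
 C_{ab}-C_{bb}&=\Omega_{ab}\gamma_b,\\
 \Omega_{ab}&=\int\frac{(\gamma_a-\gamma_b)\,\omega^2P(d\omega)}
 {(\gamma_a^2+\omega^2)(\gamma_b^2+\omega^2)} .
\end{split}
\end{equation}
The matrix $\Omega$ is antisymmetric. Since $T$ changes in time, $P$ is not concentrated at $\omega=0$, and $\Omega_{ab}\neq0$ for $a\neq b$. For distinct $a,b,c$,
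\begin{multline}
\label{eq:cyc}
 \Omega_{ab}+\Omega_{bc}+\Omega_{ca}
 =-(\gamma_a-\gamma_b)(\gamma_b-\gamma_c)(\gamma_c-\gamma_a)\\
 \times\int\frac{\omega^2P(d\omega)}{\prod_{j\in\{a,b,c\}}(\gamma_j^2+\omega^2)}\neq0 .
\end{multline}
Let $z_a=\sum_b\Omega_{ab}\gamma_by_b$. Since $\sum_a\gamma_ay_az_a=0$, the form in Eq.~\eqref{eq:div} is $r=6\sum_bC_{bb}y_b$. For any $X$, writing $Y=X^T$, we obtain
\begin{equation}
\label{eq:Z}
 D_X\kappa-rD_X\sigma=12\sum_{a,b}Y_{ab}k_ak_bz_a .
\end{equation}
Below, $h=\sum_{a\le b}h_{ab}k_ak_b$ denotes a real quadratic form, and we set $h_{ba}=h_{ab}$.

We first solve a linear problem: \emph{for $N\ge3$, the polynomial in Eq.~\eqref{eq:Z} is divisible by $q$ only if $X\propto A$.} Suppose that
\begin{equation}
 \sum_{a,b}Y_{ab}k_ak_bz_a=h\sum_a\gamma_ay_a .
\end{equation}
The coefficient of $k_a^4$ gives $h_{aa}=0$. That of $k_a^2k_b^2$ then gives $Y_{aa}/\gamma_a=Y_{bb}/\gamma_b$. That of $k_ak_b^3$ gives $Y_{ab}\Omega_{ab}=h_{ab}$, so that $Y_{ba}=-Y_{ab}$ for $a\neq b$. For a third index $c$, the coefficient of $k_ak_bk_c^2$ gives $Y_{ab}(\Omega_{ac}-\Omega_{bc})=h_{ab}$. The last two relations and Eq.~\eqref{eq:cyc} force $Y_{ab}=0$. Thus $X\propto A$.

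Now consider any equivalent model, and let $Y=A'^T$. By Eqs.~\eqref{eq:div} and \eqref{eq:Z},
\begin{equation}
 \sum_{a,b}Y_{ab}k_ak_bz_a=h\,q',\quad q'=\sum_{a,b}Y_{ab}k_ak_b ,
\end{equation}
with $h=(r'-r)/6$ and $q'$ positive definite. Put $v_a=Y_{aa}/\gamma_a>0$. The coefficient of $k_a^4$ again gives $h_{aa}=0$. Those of $k_ak_b^3$ and $k_a^2k_b^2$ give
\begin{equation}
\begin{split}
 Y_{ab}\Omega_{ab}&=v_bh_{ab},\\
 \Omega_{ab}\gamma_a\gamma_b(v_a-v_b)&=(Y_{ab}+Y_{ba})h_{ab}.
\end{split}
\end{equation}
The first relation implies $Y_{ab}+Y_{ba}=(v_b-v_a)h_{ab}/\Omega_{ab}$. Substituting this into the second, we get
\begin{equation}
 (v_a-v_b)\left(\Omega_{ab}^2\gamma_a\gamma_b+h_{ab}^2\right)=0 .
\end{equation}
The second factor is positive. Hence all $v_a$ are equal, $Y_{ab}+Y_{ba}=0$ for $a\neq b$, and $q'=cq$ with $c>0$. For $N\ge3$, the linear problem above gives $A'\propto A$, and the Lyapunov equation gives $A'=cA$. This proves (a).

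\subsection{Generic systems}
\noindent Fix $\bar B$ and the law of $T$. For each stable $A$, consider the linear map
\begin{equation}
 X\longmapsto D_X\kappa-rD_X\sigma \pmod q
\end{equation}
on traceless matrices. It depends analytically on $A$, and for $N\ge3$ we have just shown that it is injective at conservative systems with distinct rates. It is therefore injective outside a closed null set. Take $A$ outside this set.

Rescale time in an equivalent model so that $X=A'-A$ is traceless. Subtracting the two versions of Eq.~\eqref{eq:div} gives
\begin{equation}
\label{eq:local}
 D_X\kappa-rD_X\sigma=(r'-r)(2q+D_X\sigma).
\end{equation}
If $\bar B'\propto\bar B$, the right-hand side is divisible by $q$, so $X=0$. If instead $X$ is small, multiplication by $2q+D_X\sigma$ is uniformly injective on quadratic forms, and Eq.~\eqref{eq:local} gives $\|r'-r\|=O(\|X\|)$. The right-hand side is then $O(\|X\|^2)$ modulo $q$. Injectivity forces $X=0$ when $X$ is small enough. This proves (b).

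\subsection{Two degrees of freedom}
\noindent Let $N=2$ and $T=1+\sum_{j=1}^3\alpha_j\zeta_j$, with $\alpha_j>0$ and $\sum_j\alpha_j<1$. The $\zeta_j$ are independent symmetric telegraph signals with values $\pm1$ and autocorrelations $e^{-w_j|t|}$, for distinct $w_j>0$. Eqs.~\eqref{eq:constraint} and \eqref{eq:cond} give
\begin{equation}
\label{eq:tele}
 D_A\kappa=24\,q\sum_j\alpha_j^2(D_A+w_j)^{-1}q .
\end{equation}
For almost every $A$, the forms $q$, $D_Aq$ and $D_A^2q$ are independent. It suffices to check one example: in coordinates where $\bar B=I$, a Jordan block works. The three forms $(D_A+w_j)^{-1}q$ are then a basis of the quadratic forms.

Choose a real $R\neq0$ with $D_R\sigma=0$. At a nonzero complex point where $q=0$, both $D_R$ and the nonzero vector $D_A$ lie in the one-dimensional kernel of $d\sigma$. They are therefore parallel, and $D_A\kappa=0$ implies $D_R\kappa=0$ there. Since $q$ has distinct linear factors, $D_R\kappa=q\,h$ for a real quadratic form $h$.

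Let $A'=A+\epsilon R$. Then $D_{A'}\sigma=2q$, so $A'$ and $\bar B$ give the same covariance. For small $\epsilon$, the matrix $A'$ is stable and the linear system
\begin{equation}
 24\sum_j\alpha_j'^2(D_{A'}+w_j)^{-1}q=\frac{D_A\kappa}{q}+\epsilon h
\end{equation}
has a solution $\alpha'_j$ close to $\alpha_j$. It defines a positive external temperature $T'$. Eq.~\eqref{eq:tele} for the new model gives $D_{A'}\kappa'=D_{A'}\kappa$. As $A'$ is stable, $D_{A'}$ is invertible on quartic forms, so $\kappa'=\kappa$. Two matrices of this family cannot be proportional unless they are equal, since both satisfy $D_{A'}\sigma=2q$. This proves (c).

\end{document}
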